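# The Cost of Not Knowing the Metric in Estimation and Inference on Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an average treatment effect, conditional on the realized treatments and covariates, when the regression function is Lipschitz with respect to an unknown norm. The cost of an estimator is the largest ratio, over candidate norms, of its worst-case root mean squared error to the minimax error for that norm. We find the exact order of the smallest cost with $p\ge3$ continuous covariates, strong overlap, and no smoothness of the propensity score. If only the scaling of each covariate is unknown, a single linear estimator has bounded cost. Over all norms, the smallest cost is of order $\sqrt{\log n}$ among linear estimators and $\sqrt{\log\log n}$ among all estimators. The second factor is also the exact price of making confidence intervals valid under a search over norms. In contrast, matching with one match can lose a factor $n^{1/2-1/p}$.

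## 1 Introduction

To compare treated and untreated units with similar covariates, a researcher must decide how to measure similarity. Armstrong and Kolesár (2021), henceforth AK, tie this decision to an assumption on the outcome. If the regression function is Lipschitz in a given norm, then that norm determines the minimax linear estimator of the average treatment effect, as well as a confidence interval (CI) that accounts for its bias. When the Lipschitz constant is large, the estimator matches each unit to its nearest neighbor in that norm (see also Kallus, 2020).

The norm is hard to specify. In the application in AK, it requires nine covariate weights, and matching in another common metric lowers efficiency from 90.4% to 77.5%. AK show that the norm cannot be learned from the data for the purpose of shortening a CI. This leaves open whether the *estimate* needs to depend on the norm at all. One might expect that it does. With $p$ covariates, the minimax root mean squared error (RMSE) ranges from $n^{-1/2}$ to $n^{-1/p}$ as the norm varies, and the units that are close in one norm can be far apart in another.

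In this paper, we determine how much is lost by using one estimator for all norms. We define its cost as the largest ratio, over the candidate norms, of its worst-case RMSE to the minimax RMSE of a researcher who knows the norm. For $p\ge3$, the smallest cost has the following order.

| Candidate norms | Linear estimators | All estimators |
|---|---|---|
| All weighted $\ell_q$ norms | $1$ | $1$ |
| A least favorable set of $J$ norms, $3\le J\le n$ | $\sqrt{\log J}$ | $\sqrt{\log\log J}$ |
| All norms | $\sqrt{\log n}$ | $\sqrt{\log\log n}$ |

The first row covers the family of norms that AK use in their application. The estimators attaining these orders come from convex programs and do not use the propensity score. We also show that robustness requires giving up a constant factor. For some distributions of the covariates, every estimator that is asymptotically efficient for the $\ell_1$ norm has cost of order $n^{1/2-1/p}$. This includes the matching estimator and the minimax linear estimator.

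The results carry over to inference. Each of our estimators comes with a family of CIs, one for each norm, that differ only in their width. With probability at least $1-\alpha$, all CIs based on correct norms cover at the same time, so a reader may choose among them after seeing the results. Over all norms, this guarantee lengthens the CIs by a factor of order $\sqrt{\log\log n}$, and no smaller order is possible.

The logarithms come from norms that depend on two linear indices of the covariates. Sampling noise creates imbalance between the treatment arms at every spatial scale. With one index, the coarsest scale dominates the bias. With three or more, the finest scale dominates, and there no reweighting can help. With two, all scales contribute equally, as in the matching theorem of Ajtai, Komlós, and Tusnády (1984). Removing the imbalance at scales above $T/\sqrt n$ uses about $n/T^2$ of the $n$ degrees of freedom in the weights, and leaves a bias of order $\sqrt{\log T/n}$. A linear estimator must do this for all $J$ norms at once, so $T$ must be a power of $J$. A nonlinear estimator can work with two norms at a time, and a power of $\log J$ then suffices.

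Zhao (2004) discusses the choice of matching metric, and Diamond and Sekhon (2013) and Parikh, Rudin, and Volfovsky (2022) propose ways of learning it. To our knowledge, the loss from not knowing it has not been characterized. Our criterion is a standard one in adaptive estimation; see Armstrong, Kline, and Sun (2025) for a recent use. The closest general results concern linear functionals over unions of $J$ convex sets (Cai and Low, 2004, 2005; Juditsky and Nemirovski, 2020), where the guarantees lose a power of $\log J$. Our nonlinear estimator uses the min–max form of Juditsky and Nemirovski. The improvement to $\sqrt{\log\log J}$ comes from showing that its components can share nearly all of their noise.

Several other ingredients have precedents. The $\sqrt{\log n}$ upper bound is close to the bounds of Niles-Weed and Rigollet (2022) on Wasserstein distances between projected empirical measures. We use the Fourier method of Ambrosio, Stra, and Trevisan (2019) and Bobkov and Ledoux (2021). As in Hirshberg and Wager (2021), we bound optimized weights by exhibiting infeasible ones. In experimental design, Cytrynbaum (2026) shows that matched pairs cannot exploit simple outcome models, while other balancing schemes adapt to smoothness up to logarithmic factors. Our main technical contributions are a construction of weights that balance many Lipschitz classes at once, and lower bounds that hold at the realized covariates.

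Section 2 describes the model and gives finite-sample guarantees. Section 3 explains how the weights are chosen. Section 4 states the asymptotic results, which are proved in the appendices.

## 2 Setup and finite-sample results

### 2.1 Setup

We use the model of AK. Conditional on the covariates $x_i\in[0,1]^p$ and treatments $d_i\in\{0,1\}$, which we call the design,
$$Y_i=f(x_i,d_i)+u_i,\qquad i=1,\dots,n,$$
where the $u_i$ are independent and normal, with mean zero and known variances $\sigma_i^2=\sigma^2(x_i,d_i)$. Under unconfoundedness, the conditional average treatment effect is
$$Lf=\frac1n\sum_{i=1}^n[f(x_i,1)-f(x_i,0)].$$
We write $|\cdot|$ for the Euclidean norm and $x^{(m)}$ for the $m$th coordinate of $x$.

Given a seminorm $N$ on $\mathbb R^p$, let $\mathcal H(N)$ be the set of functions on $[0,1]^p$ with $|h(x)-h(x')|\le N(x-x')$. Let $\mathcal F(N)$ be the set of $f$ with $f(\cdot,0),f(\cdot,1)\in\mathcal H(N)$. The Lipschitz constant is absorbed in $N$, and we refer to seminorms simply as norms.

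The set of all candidate norms is
$$\mathcal N=\{N: N(x)\le\|x\|_1\text{ for all }x\}.$$
Thus we only require a common bound on the partial effects of the covariates, which we set to one by a choice of units for the outcome. The weighted $\ell_q$ norms are
$$\mathcal N_{\rm diag}=\{x\mapsto\|Wx\|_q:\ W\text{ diagonal with entries in }[0,1],\ 1\le q\le\infty\}.$$

The worst-case and minimax RMSE are
$$R(\hat L,N)=\sup_{f\in\mathcal F(N)}\big(E_f(\hat L-Lf)^2\big)^{1/2},\qquad R^*(N)=\inf_{\hat L}R(\hat L,N).$$
The *cost* of $\hat L$ over $\mathcal S\subseteq\mathcal N$ is $\sup_{N\in\mathcal S}R(\hat L,N)/R^*(N)$.

Fix $\alpha\in(0,1/2)$. Intervals $\{\mathcal C(N)\}_{N\in\mathcal S}$ have *simultaneous coverage* if, for every $f$,
$$P_f\big(Lf\in\mathcal C(N)\text{ for all }N\in\mathcal S\text{ with }f\in\mathcal F(N)\big)\ge1-\alpha.\tag{1}$$

### 2.2 Linear estimators

A linear estimator is $\hat L_k=\sum_ik_iY_i$, where $k\in\mathbb R^n$ may depend on the design. Its standard deviation is $\operatorname{sd}(k)=(\sum_ik_i^2\sigma_i^2)^{1/2}$. Its worst-case bias,
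$$\overline{\rm bias}(k,N)=\sup_{f\in\mathcal F(N)}\Big|\sum_ik_if(x_i,d_i)-Lf\Big|,$$
is convex in $k$ and is the value of a linear program (AK, Theorem 2.1).

Let $\operatorname{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|Z+b|$ for a standard normal $Z$. The fixed-length CIs of Donoho (1994) and AK are
$$\hat L_k\pm\operatorname{cv}_\alpha\big(\overline{\rm bias}(k,N)/\operatorname{sd}(k)\big)\operatorname{sd}(k).\tag{2}$$
If $k$ does not depend on $N$, they satisfy (1). Indeed, whenever $f\in\mathcal F(N)$, the interval (2) contains the one formed with the actual absolute bias under $f$.

### 2.3 A nonlinear estimator

Take norms $N_1,\dots,N_J$ and a weight vector $k^{jl}=k^{lj}$ for each pair $(j,l)$. Define
$$\hat L_{\rm mm}=\min_j\max_l\hat L_{k^{jl}},\qquad U=\max_{j,l}\Big|\sum_ik_i^{jl}u_i\Big|.$$
Let $B_j=\max_l\overline{\rm bias}(k^{jl},N_j)$ and $B(N)=\inf\{tB_j: t>0,\ j\le J,\ N\le tN_j\}$. The distribution of $U$ is known. Let $U_{1-\alpha}$ be its $1-\alpha$ quantile. The next result uses the argument of Juditsky and Nemirovski (2020, Proposition 3.1).

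**Theorem 2.1.** *For every $N$, we have $R(\hat L_{\rm mm},N)\le B(N)+(EU^2)^{1/2}$. The intervals*
$$\hat L_{\rm mm}\pm\big(B(N)+U_{1-\alpha}\big)\tag{3}$$
*satisfy (1).*

*Proof.* Suppose that $f\in\mathcal F(N)$ and $N\le tN_j$. Every entry in row $j$ or column $j$ of the array $(\hat L_{k^{jl}})$ is then within $tB_j+U$ of $Lf$. The min–max lies between the smallest entry of column $j$ and the largest entry of row $j$. Hence $|\hat L_{\rm mm}-Lf|\le B(N)+U$, which gives both claims. ∎

## 3 Implementation

We first reduce $\mathcal S$ to a finite list. Let $A$ be a $p\times p$ matrix with singular values $1\ge a_1\ge\dots\ge a_p>0$. Put $N_A(x)=|Ax|$ and
$$r(A)=\max\Big\{n^{-1/2},\ \max_{3\le m\le p}(a_1\cdots a_m/n)^{1/m}\Big\}.$$
We say that $A$ *represents* $N$ if
$$N(x)/(2p)\le|Ax|\le N(x)+|x|/\sqrt n\quad\text{for all }x.\tag{4}$$
We will see that $r(A)$ is then the order of $R^*(N)$.

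A list of at most $(8pn+1)^{p^2}$ matrices represents all of $\mathcal N$. By John's ellipsoid theorem, each $N\in\mathcal N$ satisfies $N(x)/\sqrt p\le(x'\Sigma x)^{1/2}\le N(x)$ for some $0\preceq\Sigma\preceq pI$. Round the entries of $\Sigma$ to multiples of $1/n$ and add $(2p/n)I$. The result $\tilde\Sigma$ lies between $\Sigma+(p/n)I$ and $\Sigma+(3p/n)I$, so $A=(\tilde\Sigma/4p)^{1/2}$ satisfies (4).

For $\mathcal N_{\rm diag}$, it is enough to list the $O((\log n)^p)$ diagonal matrices whose entries lie in $\{2^l/\sqrt n: l=0,1,\dots\}\cap(0,1]$. To represent $\|Wx\|_q$, round $\max\{W_{mm}/\sqrt p,\,n^{-1/2}\}$ down to this grid.

Now suppose that $\mathcal S$ has at most $J$ members, where $3\le J\le\infty$, and let $J_n=\min\{J,n\}$. The estimators are computed as follows.

1. Choose a list $\mathcal A$ representing $\mathcal S$. For $\mathcal S=\mathcal N_{\rm diag}$, use the diagonal list. Otherwise, use one matrix per norm if $J\le n$, and the full list if $J>n$.

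2. The linear estimator $\hat L_{\rm lin}$ uses the weights $k$ that minimize
$$\max_{A\in\mathcal A}\frac{\overline{\rm bias}(k,N_A)+|k|}{r(A)+\varepsilon_n}.\tag{5}$$
Here $\varepsilon_n=0$ for $\mathcal N_{\rm diag}$, and $\varepsilon_n=\sqrt{\log J_n/n}$ otherwise.

3. The estimator $\hat L_{\rm mm}$ uses the weights $k^{AA'}=k^{A'A}$ that, together with a vector $k^0$, minimize $\gamma$ subject to
$$|k^0|\le\frac{\gamma}{\sqrt n},\qquad|k^{AA'}-k^0|\le\frac{\gamma}{\sqrt{n\log J_n}},\qquad\overline{\rm bias}(k^{AA'},N_A)\le\gamma\Big(r(A)+\sqrt{\tfrac{\log\log J_n}{n}}\Big)\tag{6}$$
for all $A,A'\in\mathcal A$.

Both programs are convex and use only the design. For fixed $p$, their size is polynomial in $n$, although the full list is too long to be practical. The CIs (2) and (3) are valid for any design in which both arms are nonempty.

## 4 Asymptotic results

**Assumption 4.1.** *The dimension $p\ge3$ and a constant $K\ge3$ are fixed. The pairs $(X_i,D_i)$ are i.i.d., and $X_i$ has a density on $[0,1]^p$ with values in $[1/K,K]$. For all $x$ and $d$, $P(D_i=d\mid X_i=x)\ge1/K$ and $\sigma^2(x,d)\in[1/K,K]$.*

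We maintain this assumption throughout. It places no smoothness on the density or the propensity score, and both may change with $n$.

Risks remain conditional on the design. A statement holds *with high probability* if the probability of the designs for which it holds tends to one, uniformly under Assumption 4.1. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$, $K$ and $\alpha$. The family $\mathcal S$ is nonrandom but may depend on $n$.

### 4.1 Risk when the norm is known

**Theorem 4.1.** *Let $\mathcal A$ be any of the lists in Section 3. With high probability, $R^*(N)\asymp r(A)$ for all $A\in\mathcal A$ and all $N$ represented by $A$. The smallest worst-case expected length of a $1-\alpha$ CI over $\mathcal F(N)$ has the same order.*

In particular, $R^*(N)$ has order $n^{-1/p}$ for the $\ell_1$ norm. It has order $n^{-1/2}$ if $N$ depends on at most two linear indices, since (4) then forces $a_3\le n^{-1/2}$.

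### 4.2 Risk when the norm is unknown

**Theorem 4.2.** *The following hold with high probability.*

*(i) For $\mathcal S=\mathcal N_{\rm diag}$, we have $R(\hat L_{\rm lin},N)\lesssim R^*(N)$ for all $N\in\mathcal S$.*

*(ii) If $\mathcal S\subseteq\mathcal N$ has at most $J$ members, $3\le J\le\infty$, then for all $N\in\mathcal S$,*
$$R(\hat L_{\rm lin},N)\lesssim R^*(N)+\sqrt{\frac{\log J_n}{n}},\qquad R(\hat L_{\rm mm},N)\lesssim R^*(N)+\sqrt{\frac{\log\log J_n}{n}}.$$

*The lengths of the CIs (2) and (3) obey the same bounds as the RMSE of the estimators at their centers.*

Since $R^*(N)\gtrsim n^{-1/2}$, this gives the upper bounds in the table. The loss is additive, so even for $\mathcal S=\mathcal N$, the estimator $\hat L_{\rm mm}$ is minimax up to a constant for every norm with $R^*(N)\ge\sqrt{\log\log n/n}$.

### 4.3 Impossibility of a smaller cost

**Theorem 4.3.** *For every $3\le J\le\infty$, there is a nonrandom $\mathcal S\subset\mathcal N$ with at most $J$ members such that, with high probability, $R^*(N)\asymp n^{-1/2}$ for all $N\in\mathcal S$, and:*

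*(i) every linear estimator has $\max_{N\in\mathcal S}R(\hat L_k,N)\gtrsim\sqrt{\log J_n/n}$;*

*(ii) every estimator has $\max_{N\in\mathcal S}R(\hat L,N)\gtrsim\sqrt{\log\log J_n/n}$;*

*(iii) for every family of intervals satisfying (1), there are $N\in\mathcal S$ and $f\in\mathcal F(N)$ such that the expected length of $\mathcal C(N)$ under $f$ is at least $c\sqrt{\log\log J_n/n}$.*

The norms in $\mathcal S$ depend on $x^{(1)}$ and on one linear combination of $x^{(2)}$ and $x^{(3)}$. A single unknown angle is therefore as costly as complete ignorance of the norm, while $p$ unknown scale factors cost only a constant.

**Remark 4.1** (Degenerate norms). The result does not rely on allowing seminorms. Replacing $N$ by $\max\{N,|\cdot|/\sqrt n\}$ enlarges $\mathcal F(N)$ and leaves $R^*(N)$ of order $n^{-1/2}$.

### 4.4 Matching estimators

It may seem safe to use the optimal estimator for the largest norm, $N^+(x)=\|x\|_1$. The next result compares it with what is possible under $N^-(x)=|x^{(1)}|$.

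**Theorem 4.4.** *There are $c>0$ and a sequence of distributions satisfying Assumption 4.1 such that, for large $n$, the following holds with probability at least $c$. Every estimator with $R(\hat L,N^+)\le(1+c)R^*(N^+)$ has*
$$R(\hat L,N^-)\ge c\,n^{1/2-1/p}\,R^*(N^-).$$
*This includes the $\ell_1$ matching estimator with one match, and the linear estimator that minimizes $R(\cdot,N^+)$.*

Both norms lie in $\mathcal N_{\rm diag}$. The constant in Theorem 4.2(i) therefore cannot be replaced by $1+o(1)$, even with a nonlinear estimator.

**Remark 4.2** (Scope). These results determine orders of magnitude. We have not optimized the constants or tracked their dependence on $p$. Unlike the coverage statements in Section 2, the efficiency statements need strong overlap, continuous covariates, and a bound on the Lipschitz constant relative to the noise level.

## Appendix A. Finite-sample bounds

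We write $b\circ y$ for the coordinatewise product of two vectors, and identify a function $h$ with the vector $(h(x_i))_{i\le n}$ when convenient. The vector $g\in\mathbb R^n$ is standard normal.

We use two known results. First, let $\xi$ have independent mean-zero coordinates bounded in absolute value by $1/q$. Let $\Psi$ be a seminorm on $\mathbb R^n$ with $\Psi(y)\le\lambda|y|$. Then, with probability at least $1-Ce^{-t^2}$,
$$\Psi(\xi)\le Cq^{-1}\big(E\Psi(g)+\lambda t\big).\tag{7}$$
This combines Talagrand's (1995) concentration inequality for convex Lipschitz functions with the bound $E\Psi(\xi)\lesssim q^{-1}E\Psi(g)$, which follows from symmetrization and contraction (Ledoux and Talagrand, 1991).

Second, if $V_1,\dots,V_\nu$ are independent and uniform on a square of side $s$, then
$$E\sup_\psi\sum_{i\le\nu}\psi(V_i)\ge cs\sqrt{\nu\log\nu},\tag{8}$$
where $\psi$ ranges over the 1-Lipschitz functions with integral zero on the square. This is the lower bound of Ajtai, Komlós, and Tusnády (1984), combined with Kantorovich duality and the triangle inequality.

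For the next two lemmas, fix $A$ and write $r=r(A)$. By the singular value decomposition, there is an affine map $x\mapsto z$ from $[0,1]^p$ into the box $\mathcal B=\prod_m[0,\sqrt p\,a_m]$ with $|z-z'|=|A(x-x')|$. Each $h\in\mathcal H(N_A)$ is a 1-Lipschitz function of $z$. It extends to $\mathcal B$ with the same Lipschitz and supremum bounds. Since $a_1\cdots a_m\le nr^m$ for $m\ge3$, expanding the product gives
$$\prod_{m=1}^p\Big(1+\frac{a_m}w\Big)\lesssim1+\frac1w+\frac{a_1a_2}{w^2}+n\Big(\frac rw\Big)^3\qquad\text{for }w\ge r.\tag{9}$$

**Lemma A.1.** *For any covariates, any $b\in\mathbb R^n$ and any $0<s\le\sqrt p$,*
$$E\sup_{h\in\mathcal H(N_A),\ \|h\|_\infty\le s}\langle g,b\circ h\rangle\lesssim|b|\Big(\sqrt n\,r+\sqrt{a_1a_2\log(2+s/r)}\Big).$$

*Proof.* Let $e_\omega$, $\omega\in\{0,1,\dots\}^p$, be the cosine basis of $\mathcal B$, orthonormal under the uniform distribution. Then $|e_\omega|\le2^{p/2}$. Put $\lambda_\omega=(\pi^2/p)\sum_m\omega_m^2/a_m^2$. The coefficients of $h$ satisfy $\sum\lambda_\omega\hat h_\omega^2\le1$ because $|\nabla h|\le1$, and they satisfy $\sum\hat h_\omega^2\le s^2$.

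The function $\sum e^{-r^2\lambda_\omega/2}\hat h_\omega e_\omega$ is the even periodic extension of $h$, convolved with a normal density of covariance $r^2I$. It is thus within $\sqrt p\,r$ of $h$. Replacing $h$ by it changes the expected supremum by at most $\sqrt{pn}\,r|b|$. After the replacement, the Cauchy–Schwarz inequality bounds the expected supremum by
$$\Big(2\sum_\omega\frac{e^{-r^2\lambda_\omega}}{\lambda_\omega+s^{-2}}E\langle g,b\circ e_\omega\rangle^2\Big)^{1/2}\lesssim|b|\Big(\int_0^\infty e^{-v/s^2}\sum_\omega e^{-(r^2+v)\lambda_\omega}\,dv\Big)^{1/2}.$$
The inner sum is at most $\prod_m(1+Ca_m/\sqrt{r^2+v})$. Apply (9) with $w=\sqrt{r^2+v}$ and integrate term by term. The integral is at most a constant times
$$s^2+s+a_1a_2\log(2+s/r)+nr^2.$$
The claim follows since $s\lesssim1\le nr^2$. ∎

**Lemma A.2.** *For $1\le T\le1/r$, there is a linear space $\mathcal V(A,T)$ of functions on $[0,1]^p$ that contains the constants and has dimension at most $Cn/T^2$, with the following property. Every $h\in\mathcal H(N_A)$ equals $v+(1+\sqrt p)\tilde h$, where $v\in\mathcal V(A,T)$, $\tilde h\in\mathcal H(N_A)$ and $\|\tilde h\|_\infty\le Tr$.*

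*Proof.* Divide each side of $\mathcal B$ into the smallest number of equal intervals of length at most $Tr$. Take the continuous functions that are multilinear on each cell. By (9), the number of nodes is at most a constant times $(Tr)^{-2}+n/T^3\le2n/T^2$. The interpolant $v$ of $h$ has partial derivatives bounded by one, so it is $\sqrt p$-Lipschitz. It is also within $\sqrt p\,Tr$ of $h$. ∎

The last lemma is a standard mixture bound. Write $\langle f,f'\rangle_\sigma=\sum_if(x_i,d_i)f'(x_i,d_i)/\sigma_i^2$.

**Lemma A.3.** *Suppose that $f_j\in\mathcal F(N_j)$ and $Lf_j\ge b>0$ for $j\le J$, and that*
$$J^{-2}\sum_{j,l}\exp\langle f_j,f_l\rangle_\sigma\le1+\epsilon^2.$$
*Then every estimator has $\max_jR(\hat L,N_j)\ge b/(2+\epsilon)$. For any intervals satisfying (1), some $\mathcal C(N_j)$ has expected length at least $(1-2\alpha-\epsilon)b$ under $f_j$.*

*Proof.* The left side of the display is the second moment, under $P_0$, of the likelihood ratio of $\bar P=J^{-1}\sum_jP_{f_j}$ to $P_0$. Let $R=\max_jR(\hat L,N_j)$. Since $0$ lies in every class, $b-R\le E_{\bar P}\hat L\le(1+\epsilon)R$.

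Next, the event that every $\mathcal C(N_j)$ contains zero has probability at least $1-\alpha$ under $P_0$. Its probability is then at least $1-\alpha-\epsilon$ under $\bar P$, and hence under some $P_{f_j}$. For this $j$, the interval $\mathcal C(N_j)$ contains both $0$ and $Lf_j$ with probability at least $1-2\alpha-\epsilon$. ∎

## Appendix B. Proofs for Section 4

Throughout, $n$ is large.

### B.1 Balancing several classes at once

The next lemma lets class $j$ use a share $T_j^{-2}$ of the degrees of freedom. Its weights depend on auxiliary random variables, and serve only to bound the values of (5) and (6).

**Lemma B.1.** *On an extension of the probability space, there is a vector $k^0$ with $|k^0|\lesssim n^{-1/2}$ for which the following hold.*

*(i) Let $A_1,\dots,A_J$ and $T_1,\dots,T_J\in[2,n^{1/(4p)}]$ be nonrandom, with $\theta=\sum_jT_j^{-2}\lesssim1$. With probability at least $1-e^{-c\log^2n}$, there is a $k$ with $|k-k^0|\lesssim\theta^{1/4}n^{-1/2}$ and*
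$$\overline{\rm bias}(k,N_{A_j})\lesssim\beta_j:=r(A_j)+\sqrt{a_1(A_j)\,a_2(A_j)\log T_j/n}\quad\text{for all }j.$$

*(ii) Let $\mathcal A$ be a nonrandom list of at most $n^C$ matrices. With high probability, there is a $k$ with $\overline{\rm bias}(k,N_A)+|k|\lesssim r(A)+\sqrt{\log n/n}$ for all $A\in\mathcal A$.*

*Proof.* Fix an arm $d$. We construct weights $k$ that vanish outside this arm, sum to one, and make
$$\Delta(h)=\frac1n\sum_ih(x_i)-\sum_ik_ih(x_i)$$
small. The lemma follows by subtracting the weights for $d=0$ from those for $d=1$, and likewise for $k^0$. Once the weights sum to one, $\Delta$ ignores constants. It is therefore enough to consider $h\in\mathcal H(N_{A_j})$ with $\|h\|_\infty\le\sqrt p$.

*Step 1: random subsamples of the arm.* Condition on the covariates, but not on the treatments. Let $\iota_i^\ell$, for $i\le n$ and $\ell\ge1$, be independent Bernoulli variables with means $q_\ell=2^{-\ell}/K$. Since $\sum_\ell q_\ell\le P(D_i=d\mid X_i)$, we can couple them with the treatments so that $\iota_i^\ell=1$ implies $D_i=d$.

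Put $\xi_i^\ell=1-\iota_i^\ell/q_\ell$. These variables are independent, have mean zero, and are bounded by $1/q_\ell$. Let $k^0=\iota^1/(nq_1)$, so that $|k^0|\le2K/\sqrt n$.

*Step 2: the weights.* Let $M=\lceil(\log\log n)^{1/2}\rceil$, so that $e^{M^3}=n^{o(1)}$. For $\ell\le M$, put $T_{j\ell}=T_je^{\ell^3}$. Since $r(A_j)\le n^{-1/p}$, we have $T_{j\ell}\,r(A_j)\le n^{-1/(2p)}$. By Lemma A.2, the space $\mathcal V_\ell=\sum_j\mathcal V(A_j,T_{j\ell})$ satisfies
$$\dim\mathcal V_\ell\lesssim n\theta e^{-2\ell^3}.$$

Start from $b^1=(1,\dots,1)$. Let $\Pi_\ell$ be the orthogonal projection of $\mathbb R^n$ onto $\{b^\ell\circ v:v\in\mathcal V_\ell\}$ for $\ell\le M$, and let $\Pi_{M+1}=0$. Define
$$b^{\ell+1}=b^\ell\circ\Pi_\ell\xi^\ell,\qquad k=\frac1n\sum_{\ell=1}^{M+1}\frac{b^\ell\circ\iota^\ell}{q_\ell}.$$
In words, subsample $\ell$ is weighted to represent $b^\ell$, and the coarse part of its sampling error is passed on to the next subsample.

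We have $b^\ell=b^\ell\circ\iota^\ell/q_\ell+b^{\ell+1}+b^\ell\circ(I-\Pi_\ell)\xi^\ell$. Summing over $\ell$ gives
$$n\Delta(h)=\sum_{\ell=1}^{M+1}\big\langle(I-\Pi_\ell)\xi^\ell,\ b^\ell\circ h\big\rangle.\tag{10}$$

Below we apply (7) to $\xi^\ell$, conditional on the earlier stages, with $t=\log n$. There are polynomially many applications, since $J\lesssim n^{1/(2p)}$. They all hold with the required probability.

*Step 3: the vectors $b^\ell$ shrink.* Applying (7) to each coordinate of $\Pi_\ell\xi^\ell$ gives
$$\|b^\ell\|_\infty\le(C2^M\log n)^M=n^{o(1)}\quad\text{for }\ell\le M+1.$$
The seminorms $\|b^\ell\circ\Pi_\ell y\|_4$ and $|b^\ell\circ\Pi_\ell y|$ are both at most $\|b^\ell\|_\infty|y|$.

For the first, $E\|b^\ell\circ\Pi_\ell g\|_4\le3^{1/4}\|b^\ell\|_4$. Hence $\|b^{\ell+1}\|_4\lesssim2^\ell(\|b^\ell\|_4+n^{o(1)})$, and by induction $\|b^\ell\|_4\le e^{C\ell^2}n^{1/4}$.

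For the second, since $\sum_i(\Pi_\ell)_{ii}^2\le\operatorname{tr}\Pi_\ell\le\dim\mathcal V_\ell$,
$$E|b^\ell\circ\Pi_\ell g|\le\Big(\sum_i(b_i^\ell)^2(\Pi_\ell)_{ii}\Big)^{1/2}\le\|b^\ell\|_4(\dim\mathcal V_\ell)^{1/4}.$$
The deviation term in (7) is $n^{o(1)}$, and can be absorbed because $\theta\ge n^{-1/(2p)}$. We obtain
$$|b^{\ell+1}|\le\theta^{1/4}\sqrt n\,e^{C\ell^2-\ell^3/2},\qquad1\le\ell\le M.\tag{11}$$
It follows that $|k-k^0|\le n^{-1}\sum_{\ell\ge2}|b^\ell|/q_\ell\lesssim\theta^{1/4}n^{-1/2}$. Since $\log n\le e^{M^2}$, it also follows that
$$2^M|b^{M+1}|\log n\lesssim\theta^{1/4}\sqrt n.\tag{12}$$

*Step 4: the bias.* Fix $j$ and $\ell\le M$. The $\ell$th term of (10) vanishes on $\mathcal V_\ell$. By Lemma A.2, it is at most $(1+\sqrt p)\Psi(\xi^\ell)$ in absolute value, where
$$\Psi(y)=\sup\big\{\langle(I-\Pi_\ell)y,\,b^\ell\circ\tilde h\rangle:\ \tilde h\in\mathcal H(N_{A_j}),\ \|\tilde h\|_\infty\le T_{j\ell}\,r(A_j)\big\}.$$
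The vector $\Pi_\ell g$ has mean zero and is independent of $(I-\Pi_\ell)g$. By Jensen's inequality, dropping $I-\Pi_\ell$ can only increase $E\Psi(g)$. Lemma A.1 then gives $E\Psi(g)\lesssim\ell^{3/2}|b^\ell|\sqrt n\,\beta_j$. Also, $\Psi(y)\le n^{-1/(2p)}|b^\ell||y|$.

By (7), the $\ell$th term of (10) is thus at most $C2^\ell\ell^{3/2}|b^\ell|\sqrt n\,\beta_j$. By (11), these bounds sum to at most $Cn\beta_j$.

For $\ell=M+1$, use Lemma A.1 with $s=\sqrt p$. The term is at most $C2^M|b^{M+1}|(\sqrt n\,r(A_j)+\log n)$, which is at most $Cn\,r(A_j)$ by (12). Hence $|\Delta(h)|\lesssim\beta_j$.

For $h=1$, only the last term of (10) is nonzero. By (7) and (12), $|1-\sum_ik_i|\lesssim\theta^{1/4}n^{-1/2}$. Add this difference to the weight of one unit in the arm, which is nonempty except with exponentially small probability. The weights now sum to one, and both bounds in (i) are preserved.

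For (ii), take $k=k^0$, so that $n\Delta(h)=\langle\xi^1,h\rangle$. Apply Lemma A.1 with $s=\sqrt p$, and (7) with $t$ a large multiple of $\sqrt{\log n}$. A union bound gives $|\Delta(h)|\lesssim r(A)+\sqrt{\log n/n}$ for all $A\in\mathcal A$. Similarly, $|\Delta(1)|\lesssim\sqrt{\log n/n}$. Adjust one weight as before. ∎

### B.2 Proof of Theorem 4.1

For the upper bounds, apply Lemma B.1(i) to each $A\in\mathcal A$ separately, with $T=2$, and take a union bound. By (4), $\overline{\rm bias}(k,N)\le2p\,\overline{\rm bias}(k,N_A)$. The resulting estimator has RMSE at most $Cr(A)$. The same bound holds for the length of (2), since $\operatorname{cv}_\alpha(b)\le b+\operatorname{cv}_\alpha(0)$.

For the lower bounds, we use Lemma A.3 with $J=1$. Taking $f(x,d)$ to be a small multiple of $d/\sqrt n$ gives the bound $cn^{-1/2}$. It remains to consider the case $r(A)=(a_1\cdots a_m/n)^{1/m}$ with $m\ge3$. Take
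$$f(x,1)=0,\qquad f(x,0)=-\min_{j:d_j=0}N(x-x_j).$$
This function lies in $\mathcal F(N)$ and vanishes at every $(x_i,d_i)$.

For $y$ in the cube, the set $\{x\in[0,1]^p:|A(x-y)|\le t\}$ has volume at most $Ct^m/(a_1\cdots a_m)$. The density of the treated covariates is at most $K^2$. So if $t=c\,r(A)$ with $c$ small, the union of these sets over the untreated units has probability at most $1/2$ under that density.

Condition on the treatments and the untreated covariates, and apply Hoeffding's inequality. Except with probability $e^{-cn}$, at least $cn$ treated units lie outside the union. We may take a union bound over $\mathcal A$. By (4), $Lf\ge c\,r(A)-\sqrt{p/n}$ for every $N$ represented by $A$. Together with the bound $cn^{-1/2}$, this proves the theorem. ∎

### B.3 Proof of Theorem 4.2

We show that the values of (5) and (6) are bounded with high probability. These values depend only on the design, so the auxiliary randomness in Lemma B.1 does not enter the estimators.

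*Part (i).* For $A$ in the diagonal list, put
$$t(A)=\frac{n\,r(A)^2}{a_1a_2},\qquad T(A)=2\min\{e^{t(A)},(\log n)^p\}.$$
Then $a_1a_2\log T(A)/n\lesssim r(A)^2$. Lemma B.1(i) will therefore bound (5) with $\varepsilon_n=0$, provided that $\sum_AT(A)^{-2}\lesssim1$.

The definition of $r(A)$ implies $t(A)\ge1/a_2$ and $t(A)\ge(\sqrt n\,a_3)^{2/3}$. If $t(A)\le y$, every diagonal entry of $A$ must then lie in
$$[1/y,\,1]\cup[n^{-1/2},\,y^{3/2}n^{-1/2}].$$
At most $C(\log2y)^p$ matrices in the list have this property, whatever the value of $n$. Hence
$$\sum_AT(A)^{-2}\le\sum_Ae^{-2t(A)}+\#\mathcal A\,(\log n)^{-2p}\lesssim1.$$

*Part (ii), linear estimator.* If $J\le n^{1/(4p)}$, apply Lemma B.1(i) with $T_j=J$ for all $j$. Otherwise $\log J_n\asymp\log n$, and Lemma B.1(ii) applies. In both cases, (5) is bounded. The claims about $\hat L_{\rm lin}$ and (2), here and in part (i), follow from (4) and Theorem 4.1.

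*Part (ii), nonlinear estimator.* Apply Lemma B.1(i) to each unordered pair $A,A'$, with $T_1=T_2=2\log J_n$. Then $\theta^{1/4}\lesssim(\log J_n)^{-1/2}$ and $\log T_1\lesssim\log\log J_n$. The vector $k^0$ is the same for all pairs, and there are polynomially many pairs. So (6) is feasible with $\gamma\lesssim1$.

By (4), $B(N)\lesssim r(A)+\sqrt{\log\log J_n/n}$ when $A$ represents $N$. The Gaussian maximal inequality gives
$$EU^2\lesssim|k^0|^2+\log(2\#\mathcal A)\max_{A,A'}|k^{AA'}-k^0|^2\lesssim1/n,$$
because $\log(2\#\mathcal A)\lesssim\log J_n$. Also $U_{1-\alpha}\le(EU^2/\alpha)^{1/2}$. Theorems 2.1 and 4.1 complete the proof. ∎

### B.4 Proof of Theorem 4.3

For an integer $J$ and $j=1,\dots,J$, define
$$P_jx=\big(x^{(1)},\ x^{(2)}\cos(\pi j/J)+x^{(3)}\sin(\pi j/J)\big),\qquad N_j(x)=|P_jx|.$$
We construct one function for each norm. The functions have large sample means, but are nearly orthogonal on the untreated units.

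**Lemma B.2.** *There is a constant $T_0$ with the following property. If $J\le n^{1/12}$ and $T_0\le T\le\sqrt J$, then with high probability there are $h_j\in\mathcal H(N_j)$, $j\le J$, such that $\|h_j\|_\infty\le T/\sqrt n$ and*
$$\frac1n\sum_ih_j(x_i)\ge c\sqrt{\frac{\log T}n},\qquad\Big|\sum_{i:d_i=0}\frac{h_j(x_i)h_l(x_i)}{\sigma_i^2}\Big|\le\frac1J\quad(j\ne l).$$

*Proof.* The distribution of $(X_i,D_i)$ is a mixture in which, with probability $K^{-2}$, the unit is treated and $X_i$ is uniform on the cube. Call the units drawn from this component *marked*. Condition on which units are marked. We may assume that their number $m$ is at least $n/(2K^2)$.

The units remain independent, and their covariates have bounded densities. The marked covariates $Z_1,\dots,Z_m$ are uniform, and no untreated unit is marked. Put $s=T/\sqrt n$.

*Step 1: the functions.* Let $Q_j$ be the cube of side $1/2$ with the same center as $[0,1]^p$, rotated by $\pi j/J$ in the second and third coordinates. It lies inside $[0,1]^p$, and $P_jQ_j$ is a square of side $1/2$.

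Place $\lfloor1/(6s)\rfloor^2$ disjoint *outer* squares of side $3s$ in $P_jQ_j$, parallel to its sides. Give each a concentric *inner* square of side $s$. For each outer square, define

- its *tube*, the set of $x\in[0,1]^p$ with $P_jx$ in the outer square;
- its *core* $S$, the set of $x\in Q_j$ with $P_jx$ in the inner square.

Tubes and cores have volume of order $s^2$.

For each core, choose a 1-Lipschitz function $\psi_S$ with integral zero on the inner square that maximizes $\sum_{Z_i\in S}\psi_S(P_jZ_i)$. Use a measurable rule that depends only on the set of marked points in $S$. Then $|\psi_S|\le\sqrt2\,s$.

Extend $\psi_S$ to a 1-Lipschitz function on the plane. Then truncate it at plus or minus twice the distance to the complement of the outer square. This leaves it unchanged on the inner square.

The sum $\phi_j(x)=\sum_S\psi_S(P_jx)$ lies in $\mathcal H(2N_j)$ and is bounded by $3s$. It vanishes outside the tubes. On a tube, it depends only on the marked points in the corresponding core. Let $\bar\phi_j(x)=E\phi_j(x)$ for fixed $x$, and define
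$$h_j=(\phi_j-\bar\phi_j)/6.$$
Then $h_j\in\mathcal H(N_j)$ and $\|h_j\|_\infty\le s$. Write
$$G_j=\sum_ih_j(X_i),\qquad G_{jl}=\sum_{i:D_i=0}h_j(X_i)h_l(X_i)/\sigma_i^2.$$

*Step 2: the mean of $G_j$.* Unmarked units are independent of $h_j$, so they contribute zero.

The number of marked points in a core is binomial with mean of order $T^2$. For $T_0$ large, it exceeds half its mean with probability at least $1/2$. Given this number, the projected points are independent and uniform on the inner square. By (8),
$$E\sum_{Z_i\in S}\phi_j(Z_i)\gtrsim sT\sqrt{\log T}.$$
The corresponding expectation for $\bar\phi_j$ is zero, since $\int_S\phi_j=0$ for every realization. There are of order $s^{-2}$ cores, so together they contribute at least $c\sqrt{n\log T}$.

It remains to consider a marked point at a location $z$ that is in a tube but not in its core $S$. Replacing this point by an independent uniform draw changes $\phi_j(z)$ only if the new point falls in $S$. Hence $|E[\phi_j(z)\mid Z_1=z]-\bar\phi_j(z)|\lesssim s^3$. Such points contribute at most $Cns^3=o(1)$ in absolute value. Thus $EG_j\gtrsim\sqrt{n\log T}$.

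*Step 3: the mean of $G_{jl}$.* Let $j\ne l$. Fix a point $x$ that lies in a tube for $j$ and in a tube for $l$, with cores $S$ and $S'$. At all other points, $h_jh_l=0$.

On $S\cap S'$, the first coordinate lies in an interval of length $s$. The second and third lie in a parallelogram of area $s^2/|\sin(\pi(j-l)/J)|\le Js^2$. Hence $\operatorname{vol}(S\cap S')\le Js^3$.

Regard $\phi_j(x)$ and $\phi_l(x)$ as functions $F$ and $F'$ of $Z=(Z_1,\dots,Z_m)$. Let $\tilde Z$ be an independent copy of $Z$. Form $Z^{(i)}$ by taking the $i$th entry from $\tilde Z$, and $Z^{[i]}$ by taking the first $i$ entries from $\tilde Z$. Telescoping, and then exchanging $Z_i$ with $\tilde Z_i$, gives the identity (cf. Chatterjee, 2008)
$$\operatorname{cov}(F,F')=\frac12\sum_{i=1}^mE\big[(F(Z)-F(Z^{(i)}))(F'(Z^{[i-1]})-F'(Z^{[i]}))\big].$$
The $i$th product is at most $36s^2$ in absolute value. It vanishes unless $\{Z_i,\tilde Z_i\}$ meets both $S$ and $S'$. This event has probability at most
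$$2\operatorname{vol}(S\cap S')+2\operatorname{vol}(S)\operatorname{vol}(S')\lesssim Js^3.$$
Thus $|E[h_j(x)h_l(x)]|\lesssim nJs^5$. Only unmarked units enter the sum $G_{jl}$, and they are independent of $Z$. So $|EG_{jl}|\lesssim n^2Js^5=JT^5/\sqrt n$.

*Step 4: the variances.* Redrawing one unit changes its own term in each sum. If the unit is marked, it also changes each $h_j$ on at most two tubes, by at most $2s$. Given the old and new positions, each other unit falls in these tubes independently, with probability at most $Cs^2$. The number that do so has second moment at most $CT^4$. The Efron–Stein inequality gives
$$\operatorname{var}(G_j)\lesssim ns^2T^4=T^6,\qquad\operatorname{var}(G_{jl})\lesssim ns^4T^4=T^8/n.$$

By Chebyshev's inequality, the probability that some $G_j<EG_j/2$ or some $|G_{jl}|>1/J$ is at most a constant times
$$\frac{JT^6}n+\frac{J^4(J^2T^{10}+T^8)}n\lesssim\frac{J^{11}}n\le n^{-1/12}.\qquad∎$$

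*Proof of Theorem 4.3.* Replace $J$ by $\min\{J,\lfloor n^{1/12}\rfloor\}$. This changes $\log J_n$ and $\log\log J_n$ only by constant factors. Take $\mathcal S=\{N_1,\dots,N_J\}$. By Theorem 4.1, $R^*(N_j)\asymp n^{-1/2}$. If $J$ is below any given constant, that theorem also gives (i)–(iii). We may therefore assume that $J$ is large.

Given the functions in Lemma B.2, put $f_j(\cdot,1)=0$ and $f_j(\cdot,0)=-h_j$. Then $f_j\in\mathcal F(N_j)$ and
$$Lf_j\ge c\sqrt{\log T/n},\qquad\langle f_j,f_j\rangle_\sigma\le KT^2,\qquad|\langle f_j,f_l\rangle_\sigma|\le1/J\quad(j\ne l).$$

For (i), take $T=\sqrt J$ and let $\bar f=J^{-1}\sum_jf_j$. Then $\langle\bar f,\bar f\rangle_\sigma\le K+1$. Let $R=\max_jR(\hat L_k,N_j)$. The bias of $\hat L_k$ at $\bar f$ is the average of its biases at the $f_j$, so it is at most $R$ in absolute value. By the Cauchy–Schwarz inequality,
$$c\sqrt{\log J/n}\le L\bar f\le R+\operatorname{sd}(k)\sqrt{K+1}\le(1+\sqrt{K+1})R.$$

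For (ii) and (iii), take $T^2=(\log J)/(2K)$. Then
$$J^{-2}\sum_{j,l}\exp\langle f_j,f_l\rangle_\sigma\le J^{-1/2}+e^{1/J}.$$
For large $J$, Lemma A.3 applies with $\epsilon=(1-2\alpha)/2$ and $b=c\sqrt{\log\log J/n}$. ∎

### B.5 Proof of Theorem 4.4

Let $m=\lceil\kappa n^{1/p}\rceil$ for a large constant $\kappa$, and put $s=1/(2\pi m)$. Let $P(D_i=1)=1/2$. Let the covariates be uniform given $D_i=0$, and have density $1+\frac12\cos(2\pi mx^{(1)})$ given $D_i=1$. Assumption 4.1 holds with $\sigma^2=1$. Condition on the treatments. We may assume that each arm has at least $n/3$ units, and we write $n_0$ for the number of untreated units.

*Step 1: a two-point bound.* Define
$$\phi(x)=s\cos(2\pi mx^{(1)}),\qquad\delta_d(x)=\min_{j:d_j=d}\|x-x_j\|_1,\qquad\psi(x)=\min_{j:d_j=0}\{\|x-x_j\|_1-\phi(x_j)\}.$$
Then $\phi\in\mathcal H(N^-)$ and $\psi,\delta_d\in\mathcal H(N^+)$. Since $\phi$ is 1-Lipschitz, $\psi=-\phi$ at the untreated units.

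Consider the two regression functions with $(f(\cdot,0),f(\cdot,1))$ equal to $(-\psi,\delta_1)$ and to $(\phi,0)$. They give the same distribution of the outcomes. Their treatment effects differ by $B+\Gamma$, where
$$B=\frac1n\sum_i(\delta_0+\delta_1)(x_i),\qquad\Gamma=\frac1n\sum_{i:d_i=1}(\phi+\psi-\delta_0)(x_i).$$
Every estimator therefore satisfies
$$R(\hat L,N^+)+R(\hat L,N^-)\ge B+\Gamma.\tag{13}$$

*Step 2: the matching estimator.* Comparing the functions $\pm(-\delta_0,\delta_1)$ shows that $R^*(N^+)\ge B$. The matching estimator $\hat L_{\rm match}$ has worst-case bias at most $B$ over $\mathcal F(N^+)$.

Partition the cube into cubic cells with volume of order $\log n/n$, with a large enough constant. With high probability, each cell contains units from both arms, and at most $C\log n$ units in all. Each unit is then used as a match at most $C\log n$ times. Hence
$$B\le R^*(N^+)\le R(\hat L_{\rm match},N^+)\le B+C\log n/\sqrt n.\tag{14}$$

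*Step 3: the size of $\Gamma$.* We have $E[\phi(X_i)\mid D_i=1]=s/4$ and $|\psi-\delta_0|\le s$. Fix $x$ at distance at least $n^{-1/(2p)}$ from the boundary of the cube. Let $v_\phi(t)$ be the volume of $\{y\in[0,1]^p:\|x-y\|_1\le t+\phi(y)\}$, and let $v_0(t)$ be the same volume with $\phi$ replaced by zero. Then
$$E[\psi(x)-\delta_0(x)]=\int_{-s}^{p+s}\big[(1-v_\phi(t))^{n_0}-(1-v_0(t))^{n_0}\big]\,dt.$$
The range $t>n^{-1/(2p)}-s$ contributes $O(e^{-c\sqrt n})$. For smaller $t$, the boundary plays no role, and
$$v_\phi(t)=\frac{2^{p-1}}{(p-1)!}\int\big(t+s\cos(2\pi mz)-|z-x^{(1)}|\big)_+^{p-1}\,dz.$$

Expand the integrand to first order in $s\cos(2\pi mz)$. The remainder integrates to $O(s^2(|t|+s)^{p-2})$. So does the linear term, by integration by parts: $s\cos(2\pi mz)$ has an antiderivative bounded by $s^2$, and $(t-|z-x^{(1)}|)_+^{p-2}$ has total variation $2t_+^{p-2}$. Both volumes are at least $c(t-s)_+^p$. Therefore,
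$$|E[\psi(x)-\delta_0(x)]|\lesssim ns^2\int_{-s}^\infty(|t|+s)^{p-2}e^{-cn(t-s)_+^p}\,dt+e^{-c\sqrt n}\lesssim s^2n^{1/p}\le s/\kappa,$$
with constants that do not depend on $\kappa$.

Points near the boundary contribute $o(s)$ to $E\Gamma$. For $\kappa$ large, we conclude that $E\Gamma\gtrsim s$. Since $|\Gamma|\le2s$, it follows that $\Gamma\gtrsim n^{-1/p}$ with probability bounded away from zero.

*Step 4: conclusion.* By Theorem 4.1, $R^*(N^+)\asymp n^{-1/p}$ and $R^*(N^-)\asymp n^{-1/2}$. Suppose that $R(\hat L,N^+)\le(1+c)R^*(N^+)$. Then (13) and (14) give
$$R(\hat L,N^-)\ge\Gamma-cR^*(N^+)-C\log n/\sqrt n,$$
which is at least a constant times $n^{-1/p}$ when $c$ is small. Finally, (14) shows that the matching estimator satisfies the condition on $R(\hat L,N^+)$. So does the best linear estimator, since matching is linear. ∎

## References

Ajtai, M., J. Komlós, and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4, 259–264.

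Ambrosio, L., F. Stra, and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173, 433–477.

Armstrong, T. B., P. Kline, and L. Sun (2025). Adapting to misspecification. *Econometrica* 93.

Armstrong, T. B., and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177. arXiv:1712.04594.

Bobkov, S. G., and M. Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability* 31, 2567–2584.

Cai, T. T., and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32, 552–576.

Cai, T. T., and M. G. Low (2005). On adaptive estimation of linear functionals. *Annals of Statistics* 33, 2311–2343.

Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability* 36, 1584–1610.

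Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Diamond, A., and J. S. Sekhon (2013). Genetic matching for estimating causal effects. *Review of Economics and Statistics* 95, 932–945.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Hirshberg, D. A., and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Juditsky, A., and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9, 423–453. arXiv:1804.00355.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62).

Ledoux, M., and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Niles-Weed, J., and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2663–2688.

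Parikh, H., C. Rudin, and A. Volfovsky (2022). MALTS: Matching after learning to stretch. *Journal of Machine Learning Research* 23(240).

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 73–205.

Zhao, Z. (2004). Using matching to estimate treatment effects: Data requirements, matching metrics, and Monte Carlo evidence. *Review of Economics and Statistics* 86, 91–107.
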